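\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sI}{\mathrm{I}}
\newcommand{\sII}{\mathrm{II}}

\begin{document}

\title[Limits of the enhanced RDR method]{Limits of the enhanced randomized Douglas--Rachford method: Sharp bounds for volume sampling and adaptive momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized Douglas--Rachford (RDR) method solves a consistent linear system by averaging the iterate with its reflection through two random hyperplanes. Guo, Xiang, Han, and Xie recently equipped it with dependent sampling and an error-minimizing momentum. We bound what these enhancements can gain. For every matrix of rank at least two, volume sampling retains more than half of the exact mean-square rate of RDR, and $3\times3$ examples show that one half is optimal. For the momentum method, let $\kappa$ be the scaled condition number and $\rho$ the stable rank. We assume that any $O(\log\kappa)$ normalized rows are well conditioned and, if null steps are resampled, that every nonsolution violates a fixed share of the equations. The method can then be coupled with plain RDR so that, from any starting point, the largest squared distance between the two trajectories has expectation $O(\rho^{-1}\log^5\kappa)$ times the initial squared error. If moreover $\rho\gg\log^4\kappa$ and the smallest singular value is separated from the others, we prove a lower bound on the error at all times whose exponent has the optimal leading constant. On a family of ill-conditioned Gaussian systems, the enhanced method is therefore at most $1+o(1)$ times faster than plain RDR.
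\end{abstract}

\maketitle

\section{Introduction}

Row-action methods solve a large linear system $Ax=b$ while reading only a few equations at a time. Their cost is governed by the scaled condition number $\kappa=\|A\|_F/\sigma_{\min}(A)$. The randomized Kaczmarz method \cite{SV} reduces the mean squared error by a factor $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ steps. So does the randomized Douglas--Rachford (RDR) method of Han, Su, and Xie \cite{HSX}, which reflects through two independently chosen hyperplanes and then averages.

Guo, Xiang, Han, and Xie \cite{GXHX} enhanced RDR in two ways. Their IRDR method draws the two hyperplanes without replacement or by volume sampling. Their AmRDR method also chooses, at every step, the relaxation and momentum parameters that minimize the next error. Both methods converge linearly, but the size of the improvement was left undetermined. The comparison of volume sampling with RDR in \cite{GXHX} covers only matrices with orthonormal rows. The gain from momentum appears in \cite[Theorem 4.5]{GXHX} as a factor $1-\gamma_k$ that depends on the trajectory and is not estimated in terms of $A$.

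Earlier work does not settle either question. Volume sampling has strong guarantees when the sampled block is solved exactly \cite{RK}, but a Douglas--Rachford step does not solve its two equations. Error-minimizing momentum was studied for stochastic methods in \cite{ZHSX,LW}, and with longer memory in \cite{Rieger,SHX}; these works bound the error from above. For heavy-ball momentum with \emph{prescribed} parameters, Kidambi et al.\ \cite{KNJK} gave instances without acceleration. Paquette and Paquette \cite{PP} showed that it matches stochastic gradient descent with an adjusted step size on large random least-squares problems, which is the closest precedent for our momentum results. Large mini-batches can restore acceleration \cite{BCW}. These analyses of prescribed parameters use the linearity of the iteration. AmRDR is nonlinear, and its parameters are quotients by a Gram determinant that may be very small, so even a rare step could make great progress.

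In this paper, we first compare volume sampling with RDR for every matrix of rank at least two and every relaxation parameter in $(0,1)$. We give sharp upper and lower bounds on the ratio of the exact mean-square rates. Volume sampling can be slower than RDR, and the worst possible loss is a factor of two.

We then show that both enhancements together have a vanishing effect when the stable rank $\rho=\|A\|_F^2/\|A\|_2^2$ is much larger than $\log^5\kappa$. This requires that sets of $O(\log\kappa)$ normalized rows be well conditioned and, for the resampling rule of \cite{GXHX}, that the equations be redundant (Assumption~\ref{ass}). Under these conditions the whole trajectory of AmRDR stays close to that of plain RDR, from every starting point, even if the momentum uses any fixed number of past steps. If the smallest singular value is also separated, AmRDR needs at least $(\frac14-o(1))\kappa^2\log(1/\varepsilon)$ draws from a suitable starting point, for every $\varepsilon$. On ill-conditioned Gaussian systems, plain RDR already attains the constant $\frac14$. The main tool is a deterministic statement that the momentum forgets old rows at a geometric rate, however large its coefficients are.

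Section~\ref{sec:pre} fixes notation and recalls the methods. Section~\ref{sec:vol} treats volume sampling, and Section~\ref{sec:mom} treats adaptive momentum. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs for Sections~\ref{sec:vol} and \ref{sec:mom} are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Throughout, $Ax=b$ is consistent, and $A\in\R^{m\times n}$ has rank $r\ge2$ and nonzero rows $a_i^\top$. Its nonzero singular values are $\sigma_1\ge\dots\ge\sigma_r=\sigma_{\min}(A)$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_B^2=x^\top Bx$, and $P_V$ for the orthogonal projector onto a subspace $V$. Put
\[
u_i=\frac{a_i}{\|a_i\|},\qquad p_i=\frac{\|a_i\|^2}{\|A\|_F^2},\qquad H=\sum_ip_iu_iu_i^\top=\frac{A^\top A}{\|A\|_F^2}.
\]
The nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $H$ sum to one. We have $p_i\le\lambda_1=1/\rho$ and $\lambda_r=\kappa^{-2}\le\frac12$. We also put $Z=1-\sum_i\lambda_i^2$, so that $1-\lambda_1\le Z<1-\lambda_1^2$. A set of rows is \emph{$\tau$-independent} if the Gram matrix of the corresponding $u_i$ is at least $\tau I$.

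Let $x_*$ be the solution closest to the initial point $x^0$, and let $e^k=x^k-x_*$. All errors lie in $\operatorname{Range}(A^\top)$. We restrict all operators to this space, so we may assume $r=n$.

\subsection{The RDR method and its sampling strategies}
Let $T_i=I-2u_iu_i^\top$ and $K_{ij}=\frac12(I-T_jT_i)$. Reflecting $x^k$ through the hyperplanes of equations $i$ and $j$, in this order, gives $z^k=x^k-2K_{ij}e^k$. The update with relaxation parameter $\alpha\in(0,1)$ is
\begin{equation}\label{eq:dr}
x^{k+1}=(1-\alpha)x^k+\alpha z^k .
\end{equation}
The pairs $(i,j)$ at different steps are independent and follow one of the laws
\[
\pi_0(i,j)=p_ip_j,\qquad
\pi_{\sI}(i,j)=\frac{p_ip_j\mathbf 1_{i\ne j}}{1-p_i},\qquad
\pi_{\sII}(i,j)=\frac{p_ip_j(1-\ip{u_i}{u_j}^2)}{Z}.
\]
The first gives RDR. The other two give IRDR with sampling without replacement (Strategy I) and with volume sampling (Strategy II). \emph{Plain RDR} means $\pi_0$ with $\alpha=\frac12$.

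The range of $K_{ij}$ lies in $\operatorname{span}\{u_i,u_j\}$, and $K_{ij}^\top=K_{ji}$. Since the $T_i$ are orthogonal,
\begin{equation}\label{eq:K}
\ip{K_{ij}x}{x}=\|K_{ij}x\|^2=\tfrac14\|T_ix-T_jx\|^2=\big\|\ip{u_i}{x}u_i-\ip{u_j}{x}u_j\big\|^2 .
\end{equation}
Let $B_0,B_{\sI},B_{\sII}$ be the means of $K_{ij}^\top K_{ij}$ under the three laws. Then $B_0=2H(I-H)$, and with the appropriate matrix $B$ the update \eqref{eq:dr} satisfies
\begin{equation}\label{eq:onestep}
\E\big[\|e^{k+1}\|^2\mid x^k\big]=\|e^k\|^2-4\alpha(1-\alpha)\|e^k\|_B^2 .
\end{equation}
Suppose that the rows occurring in some pairs $(i_l,j_l)$, with $i_l\ne j_l$, are $\tau$-independent and span $W$. Then \eqref{eq:K} gives
\begin{equation}\label{eq:PW}
\|P_Wx\|^2\le\tau^{-1}\sum_l\big(\ip{u_{i_l}}{x}^2+\ip{u_{j_l}}{x}^2\big)\le\tau^{-2}\sum_l\|K_{i_lj_l}x\|^2 .
\end{equation}

\subsection{The adaptive momentum method}
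Fix a memory length $\ell\ge1$. At time $k$, AmRDR draws a pair by Strategy I or II and computes $z^k$. The draw is \emph{null} if $z^k=x^k$. In the version \emph{with resampling}, a null draw is discarded unless $x^k=x_*$. In the version \emph{without resampling}, no draw is discarded. A draw that is not discarded is called an \emph{iteration}.

Let $M_k$ be the span of the steps $x^{l+1}-x^l$ made in the last $\ell$ iterations before time $k$, or in all of them if there are fewer. The update is
\[
N_k=M_k+\operatorname{span}\{x^k-z^k\},\qquad
x^{k+1}=\operatorname*{argmin}_{x\in x^k+N_k}\|x-x_*\| .
\]
With $\ell=1$ and resampling, this is \cite[Algorithm 2]{GXHX} in exact arithmetic. Our index $k$ counts draws, because each draw costs two row actions.

Since $e^{k+1}\perp N_k\supseteq M_{k+1}$, we always have $e^k\perp M_k$. Hence $x^{k+1}-x^k\perp M_k$, the steps spanning $M_k$ are mutually orthogonal, and a null draw leaves the iterate unchanged.

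\section{Sharp bounds for volume sampling}\label{sec:vol}

We compare the methods through their exact rates. The \emph{mean-square rate} of \eqref{eq:dr} is
\[
\delta=1-\lim_{k\to\infty}\Big(\sup_{e^0\ne0}\frac{\E\|e^k\|^2}{\|e^0\|^2}\Big)^{1/k}.
\]
We denote it by $\delta_0(A)$ for $\pi_0$ and by $\delta_{\sII}(A)$ for $\pi_{\sII}$, with the same $\alpha$.

\begin{theorem}\label{thm:vol}
For every $A$ of rank at least two and every $\alpha\in(0,1)$,
\[
\frac12<\frac1{1+\lambda_1}<\frac{1-\lambda_1}{Z}\le\frac{\delta_{\sII}(A)}{\delta_0(A)}\le\frac1Z\le\frac1{1-\lambda_1}.
\]
The ratio equals $1/Z$ if the rows of $A$ are orthogonal.
\end{theorem}

Thus the upper bound is attained for every spectrum. The lower bound is approached for every spectrum once one small singular value is appended.

\begin{theorem}\label{thm:sharp}
Let $A$ have rank at least two and $\|A\|_F=1$, and let $v$ be a unit eigenvector of $H$ for $\lambda_1$. For $t>0$ and $0<\eta<1$, put
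\[
A_{t,\eta}=\begin{bmatrix}A&0\\ \sqrt{t(1-\eta^2)}\,v^\top&\sqrt t\,\eta\end{bmatrix}.
\]
Then for every $\alpha\in(0,1)$, with $\lambda_1$ and $Z$ computed from $A$,
\[
\lim_{\eta\to0}\lim_{t\to0}\frac{\delta_{\sII}(A_{t,\eta})}{\delta_0(A_{t,\eta})}=\frac{1-\lambda_1}{Z}.
\]
\end{theorem}

For $A=\diag(\sqrt{\lambda_1},\sqrt{1-\lambda_1})$ the limit is $1/(2\lambda_1)$. Letting $\lambda_1\to1$ shows that the constant $\frac12$ is optimal already for $3\times3$ matrices. In these examples the slow direction is seen only by a row that is almost parallel to the dominant one, and volume sampling selects that row about half as often as RDR does.

The same argument turns the bound of \cite[Theorem 3.2]{GXHX}, which involves an auxiliary $m\times m$ matrix, into a bound in terms of singular values.

\begin{corollary}\label{cor:vol}
We have $\frac{1-\lambda_1}{Z}B_0\preceq B_{\sII}\preceq\frac1ZB_0$. In particular, IRDR with volume sampling satisfies
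\[
\E\|e^k\|^2\le\Big(1-8\alpha(1-\alpha)\frac{\lambda_r(1-\lambda_r)}{1+\lambda_1}\Big)^k\|e^0\|^2 .
\]
\end{corollary}

\section{Limits of adaptive heavy-ball momentum}\label{sec:mom}

The momentum is a combination of all rows drawn so far. A nearly degenerate step can cancel the recent rows and magnify the old ones, so it is not obvious that old rows lose their influence. The following deterministic result shows that they do, provided that few indices are repeated.

\begin{prop}\label{prop:memory}
Let $q\ge0$ and $J\ge2$ be integers, let $\tau\in(0,1]$, and put
\[
\nu=\lceil18\ell^2/\tau\rceil,\qquad L=\ell\big(q+1+(J+2)\nu\big).
\]
Suppose that any set of at most $2L$ rows is $\tau$-independent. Consider the first $k+1$ iterations of AmRDR, numbered $0,\dots,k$, with arbitrary pairs of distinct indices. Suppose that in any stretch of at most $3L$ of these iterations, at most $q$ pairs share an index with another pair of the stretch. Then every unit vector of $N_k$ lies within distance $2^{-J}$ of the span of the rows used in iterations $\max(k-L,0),\dots,k$.
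\end{prop}

\subsection{Comparison of trajectories}
Fix $\ell\ge1$ and $\tau,p_*\in(0,1]$. Below, $C_0$ and $C$ are sufficiently large constants that depend only on these three numbers, and
\[
\Lambda=\lceil C_0\log\kappa\rceil .
\]

\begin{assumption}\label{ass}
\textup{(A1)} Any set of at most $2\Lambda+2$ rows is $\tau$-independent.

\noindent\textup{(A2)} If resampling is used, then $\sum_{i:\,\ip{a_i}{x}\ne b_i}p_i\ge p_*$ for every $x$ with $Ax\ne b$.
\end{assumption}

By Gershgorin's theorem, (A1) holds with $\tau=\frac12$ if $|\ip{u_i}{u_j}|\le1/(4\Lambda+2)$ for $i\ne j$. It allows $A$ itself to be very ill conditioned. Condition (A2) holds if $m\ge2n$, any $n$ rows are independent, and the row norms are comparable.

\begin{theorem}\label{thm:track}
Suppose that Assumption~\ref{ass} holds. Let $\{x^k\}$ be generated by AmRDR with either strategy from an arbitrary $x^0$. Let $\{y^k\}$ be generated by IRDR with $\alpha=\frac12$, the same draws, and $y^0=x^0$. Then
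\begin{equation}\label{eq:track}
\E\Big[\sup_{k\ge0}\|x^k-y^k\|^2\Big]\le\frac{C\Lambda^5}{\rho}\,\|x^0-x_*\|^2 .
\end{equation}
Under a suitable coupling of the draws, \eqref{eq:track} also holds with $\{y^k\}$ replaced by the iterates of plain RDR. Moreover, with $\tilde x^{k+1}=\frac12(x^k+z^k)$,
\begin{equation}\label{eq:gain}
\sum_{k\ge0}\E\big[\|\tilde x^{k+1}-x_*\|^2-\|x^{k+1}-x_*\|^2\big]\le\frac{C\Lambda^2}{\rho}\,\|x^0-x_*\|^2 .
\end{equation}
\end{theorem}

The summand in \eqref{eq:gain} is the gain from momentum that \cite{GXHX} bounds below by $\gamma_k\|\tilde x^{k+1}-x_*\|^2$. Summed over the entire run, it is thus at most a fraction $C\Lambda^2/\rho$ of the initial squared error.

\subsection{A lower bound at every accuracy}
The error in \eqref{eq:track} is additive, so that estimate gives no lower bound at very high accuracy. Under a spectral gap we obtain one for all $k$.

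\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass} holds, $\rho\ge C\Lambda^4$, and $\sigma_{r-1}\ge2\sigma_r$. For either strategy there is an initial point $x^0\ne x_*$ such that AmRDR satisfies, for all $k\ge0$,
\[
\E\|x^k-x_*\|^2\ge\bigg(1-\Big(4+\frac{C\Lambda^2}{\sqrt\rho}\Big)\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\bigg)^k\|x^0-x_*\|^2 .
\]
\end{theorem}

For large $\rho$, the explicit upper bounds of \cite{HSX,GXHX} have $2+o(1)$ in place of $4$. In this regime their exponent can therefore be improved by a factor of at most $2+o(1)$. The next result shows that when $\lambda_r\ll\min_ip_i$, this factor is obtained without any enhancement.

\begin{prop}\label{prop:plain}
Suppose that $\rho\ge4$, $\sigma_{r-1}\ge2\sigma_r$, and any two rows are $\tau$-independent. For every $\eta\ge\lambda_r/(\tau\min_ip_i)$, plain RDR satisfies
\[
\E\|e^k\|^2\le\frac{1+3\eta}{3\eta}\Big(1-\frac{4\lambda_r(1-\lambda_r)}{1+3\eta}\Big)^k\|e^0\|^2 .
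\]
\end{prop}

\section{Examples}\label{sec:ex}

\subsection{Ill-conditioned Gaussian systems}
Fix $c\ge1$. Let $A=G\Sigma^{1/2}$, where $G\in\R^{2n\times n}$ has independent standard normal entries, $n^{-c}I\preceq\Sigma\preceq I$, and $\tr\Sigma\ge n^{1/c}$. We use two standard facts, namely Bernstein's inequality and the bounds on extreme Gaussian singular values \cite[Sections 2.8 and 7.3]{Ver}. With probability tending to one as $n\to\infty$, they give
\[
\max_{i,j}\big|\ip{a_i}{a_j}-\mathbf 1_{i=j}\tr\Sigma\big|=O\big(\sqrt{\tr\Sigma\,\log n}\big),\qquad
\tfrac13\sqrt n\le\sigma_i(G)\le3\sqrt n .
\]
On this event, for large $n$, we have $\rho\ge\frac19\tr\Sigma$, $\log\kappa=O(\log n)$, and $p_i\ge1/(4n)$, and (A1) holds with $\tau=\frac12$. Almost surely any $n$ rows are independent, so (A2) holds with $p_*=\frac14$. The factor in \eqref{eq:track} is therefore $O(\log^5n/\tr\Sigma)$, which tends to zero.

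Now take $\Sigma=\diag(1,\dots,1,n^{-c})$, so that $\kappa^2\asymp n^{1+c}$ and the gap condition holds. By Theorem~\ref{thm:lower}, AmRDR needs at least
\[
\big(\tfrac14-o(1)\big)\kappa^2\log(1/\varepsilon)\asymp n^{1+c}\log(1/\varepsilon)
\]
draws from its worst initial point, uniformly in $\varepsilon\in(0,1)$. Proposition~\ref{prop:plain} with $\eta\asymp n^{-c}$ shows that plain RDR has mean-square rate at least $(4-o(1))\kappa^{-2}$. The rate of AmRDR is thus at most $1+o(1)$ times that of plain RDR. Acceleration is nevertheless possible here: given the smallest singular value, the method of Liu and Wright \cite{LiuW} needs only $O(n^{1+c/2}\log(1/\varepsilon))$ row actions.

This family also shows that $4$ is optimal in Theorem~\ref{thm:lower}. Fix $\eta,t>0$ and take $k=\lceil t\kappa^2\rceil$. By Proposition~\ref{prop:plain} and Theorem~\ref{thm:track}, the relative mean squared error of AmRDR from any initial point is at most $\frac{1+3\eta}{3\eta}e^{-4t/(1+3\eta)}+o(1)$. Taking $\eta$ small and then $t$ large rules out every smaller constant.

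\subsection{The role of the assumptions}
Let $\ell=1$. Let $A$ be the direct sum of $I_{n-2}$ and a $2\times2$ block with unit rows $u_1,u_2$ at angle $\phi$. Then $n/2\le\rho\le n$. We start with an error in the plane of $u_1$ and $u_2$, where it remains. Say that a draw has type $i\in\{1,2\}$ if it consists of $u_i$ and a row of the identity, and type $0$ if it contains neither $u_1$ nor $u_2$. Types $1$ and $2$ have equal probabilities of order $1/n$, and for them the IRDR step is a projection onto one hyperplane. Draws of type $0$ are null, and the remaining draws have probability $O(n^{-2})$.

First let $\phi=\pi/3$ and $e^0=u_2$. Then (A1) holds with $\tau=\frac12$. With probability bounded away from zero, the first two draws not of type $0$ have types $1$ and $2$. After them the error of IRDR has norm $\sqrt3/4$, whereas AmRDR with resampling has solved the system. So (A2) cannot be dropped from Theorem~\ref{thm:track}. Without resampling, the same happens when the two draws are consecutive, which has probability of order $1/n$. For that version, \eqref{eq:track} is therefore optimal up to the logarithmic factor.

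Next let $\phi=n^{-5}$ and $e^0=(u_1-u_2)/\|u_1-u_2\|$, without resampling. Five consecutive draws of types $0,2,0,1,2$ make AmRDR solve the system. They occur within $n^4$ draws with probability tending to one. By \eqref{eq:K}, each IRDR step changes the component of the error along $e^0$ by at most $\phi$, so this component is still at least $1-1/n$. So (A1) cannot be dropped either.

\section{Concluding remarks}\label{sec:con}

We have given sharp bounds on the effect of volume sampling for every system of rank at least two. Under Assumption~\ref{ass}, we have also shown that the effect of adaptive momentum vanishes when $\rho\gg\log^5\kappa$. This does not conflict with the gains reported in \cite{GXHX} on synthetic matrices, which have one dominant singular value and a small stable rank.

Our momentum results say nothing in that regime, and their constants have not been optimized. They cover square systems only without resampling. It remains open whether the logarithms in Theorem~\ref{thm:track} and the gap condition in Theorem~\ref{thm:lower} can be removed.

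\section{Appendix. Proofs of the main results}

\subsection{Omitted proofs in Section \ref{sec:vol}}

We begin with a Poincar\'e-type inequality. It rests on the positive semidefiniteness of the kernel $\ip{u_i}{u_j}^2$. A related property, that of having only one positive eigenvalue, underlies the spectral gap bounds in \cite{ALOV}.

\begin{lemma}\label{lem:poincare}
For any vectors $F_1,\dots,F_m$ in a Euclidean space,
\[
\sum_{i,j}p_ip_j\ip{u_i}{u_j}^2\|F_i-F_j\|^2\le\lambda_1\sum_{i,j}p_ip_j\|F_i-F_j\|^2 .
\]
Hence the mean of $\|F_i-F_j\|^2$ under $\pi_{\sII}$ lies between $(1-\lambda_1)/Z$ and $1/Z$ times its mean under $\pi_0$.
\end{lemma}

\begin{proof}
We may assume $\sum_ip_iF_i=0$. The right side is then $2\lambda_1\sum_ip_i\|F_i\|^2$. The left side equals
\[
2\sum_ip_i\,(u_i^\top Hu_i)\,\|F_i\|^2-2\Big\|\sum_ip_i\,u_i\otimes u_i\otimes F_i\Big\|^2,
\]
and $u_i^\top Hu_i\le\lambda_1$.
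\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vol}]
Apply Lemma~\ref{lem:poincare} to $F_i=\ip{u_i}{x}u_i$ and use \eqref{eq:K}. Since $\lambda_r\le\lambda_i\le1-\lambda_r$, the smallest eigenvalue of $B_0$ is $2\lambda_r(1-\lambda_r)$. Now use \eqref{eq:onestep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vol}]
We use the second-moment operator, as \cite{AWL} does for the Kaczmarz method. Let $\pi\in\{\pi_0,\pi_{\sII}\}$ and $D_{ij}=(1-\alpha)I+\alpha T_jT_i$. On symmetric matrices define $\mathcal L(X)=\E_\pi[D_{ij}^\top XD_{ij}]$. Then $\E\|e^k\|^2=(e^0)^\top\mathcal L^k(I)e^0$. Since $\pm\mathcal L^k(X)\preceq\|X\|_2\mathcal L^k(I)$, the limit defining $\delta$ exists and is the spectral radius of $\mathcal L$.

The law $\pi$ is symmetric and $D_{ij}^\top=D_{ji}$, so $\mathcal L$ is self-adjoint. Splitting $X$ into its positive and negative parts gives $|\ip{\mathcal LX}{X}|\le\ip{\mathcal L|X|}{|X|}$. Thus the spectral radius is the largest eigenvalue, and
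\begin{equation}\label{eq:var}
\delta=\min_{\|X\|_F=1}\sum_{i,j}\pi(i,j)\,\mathcal E_{ij}(X),\qquad
\mathcal E_{ij}(X)=\|X\|_F^2-\tr(D_{ij}^\top XD_{ij}X).
\end{equation}
Expanding $D_{ij}$ gives
\begin{equation}\label{eq:form}
\mathcal E_{ij}(X)=\alpha(1-\alpha)\|T_iX-T_jX\|_F^2+\frac{\alpha^2}{2}\|T_iXT_i-T_jXT_j\|_F^2 .
\end{equation}
Apply Lemma~\ref{lem:poincare} to both terms and minimize over $X$. This gives the bounds, since $\delta_0>0$ by \eqref{eq:onestep}. For orthogonal rows, $\pi_{\sII}=\pi_0/Z$ off the diagonal, and $\mathcal E_{ii}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $w$ be the new coordinate vector, and give the new row the index $*$. Put $s_{ij}=1$ for RDR and $s_{ij}=1-\ip{u_i}{u_j}^2$ for volume sampling. The quadratic form in \eqref{eq:var} for $A_{t,\eta}$ is
\[
\sum_{i,j\le m}p_ip_js_{ij}\mathcal E_{ij}(X)+2t\sum_{j\le m}p_js_{*j}\mathcal E_{*j}(X),
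\]
divided by $1+O(t)$ for RDR and by $Z+O(t)$ for volume sampling.

The first sum vanishes at $X=ww^\top$. By \eqref{eq:form}, it is at least a positive multiple of $\tr(XBX)$, where $B$ is the matrix $B_0$ or $B_{\sII}$ of $A$, extended by zero. The kernel of $B$ is spanned by $w$. So zero is a simple eigenvalue of the first sum, with eigenvector $ww^\top$.

Since $T_jw=w$ for $j\le m$, the number $c=\mathcal E_{*j}(ww^\top)=1-(1-2\alpha\eta^2)^2$ is positive and independent of $j$. First-order perturbation of a simple eigenvalue now gives
\[
\delta_0(A_{t,\eta})=2ct+O(t^2),\qquad
\delta_{\sII}(A_{t,\eta})=2ct\,\frac{1-(1-\eta^2)\lambda_1}{Z}+O(t^2).\qedhere
\]
\end{proof}

\subsection{Omitted proofs in Section \ref{sec:mom}}

We write $V_k$ for the plane spanned by the rows of the $k$-th pair, and $K_k$ for its matrix $K_{ij}$. The first proof is similar in spirit to the exponential decay of inverses of well-conditioned band matrices \cite{DMS}, but it needs only local conditioning.

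\begin{proof}[Proof of Proposition \ref{prop:memory}]
Let $\xi_{k+1}\in N_k$ be a unit vector. Since $M_{l+1}\subseteq N_l\subseteq M_l+V_l$, we can write successively, for $l=k,\dots,0$,
\[
\xi_{l+1}=\xi_l+v_l,\qquad \xi_l\in M_l,\quad v_l\in V_l .
\]
Here $\xi_0=0$, which settles the case $k<L$. For $k\ge L$ it suffices to find $t\ge k-L$ with $\|\xi_t\|\le2^{-J}$.

Let $\ell\le t\le k$. The nonzero steps of iterations $t-\ell,\dots,t-1$, once normalized, form an orthonormal basis of $M_t$. If $d$ is the basis vector from iteration $l$, then $d\perp M_l$, so $|\ip{\xi_t}{d}|=|\ip{\xi_t-\xi_l}{d}|\le\sum_{i=t-\ell}^{t-1}\|v_i\|$. Therefore
\begin{equation}\label{eq:block}
\|\xi_t\|^2\le\ell^2\sum_{l=t-\ell}^{t-1}\|v_l\|^2 .
\end{equation}

Call an iteration \emph{clean} if it shares no index with any other of the iterations $0,\dots,k$ at distance at most $L$. By hypothesis, any $L$ consecutive iterations include at most $q$ that are not clean. For each positive multiple $t\le k$ of $\ell$, call $\{t-\ell,\dots,t-1\}$ the \emph{block ending at $t$}. List in order the blocks that consist of clean iterations. Divide the list into \emph{groups} of $\nu$ blocks, numbered $1,\dots,G$, and ignore any remainder. Any $L$ consecutive iterations in $\{0,\dots,k-1\}$ contain at least $L/\ell-1-q=(J+2)\nu$ listed blocks, and hence at least $J+1\ge3$ whole groups.

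Among the endpoints $t$ of the blocks in group $g$, let $t_g$ minimize $\|\xi_t\|$. Put $t_0=0$, $t_{G+1}=k+1$, and $m_g=\|\xi_{t_g}\|$. For $1\le g\le G$, the interval $\{t_{g-1},\dots,t_{g+1}-1\}$ contains group $g$ and at most one other whole group. It therefore has at most $L$ elements.

Expand the sum of the $v_l$ over this interval in terms of the at most $2L$ vectors $u_i$ involved. For a clean iteration $l$, the two coefficients of $v_l$ receive no other contribution, and their squares sum to at least $\frac12\|v_l\|^2$. By $\tau$-independence and \eqref{eq:block},
\[
(m_{g-1}+m_{g+1})^2\ge\|\xi_{t_{g+1}}-\xi_{t_{g-1}}\|^2
\ge\frac\tau2\sum_{l\text{ in group }g}\|v_l\|^2\ge\frac{\tau\nu}{2\ell^2}m_g^2\ge9m_g^2 .
\]
Since $m_0=0$, induction gives $m_{g+1}\ge2m_g$. Since $m_{G+1}=1$, we get $m_g\le2^{g-G-1}$. The first whole group in $\{k-L,\dots,k-1\}$ has $g\le G-J$, and $t=t_g$ is as required.
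\end{proof}

We now prepare the proofs of the two theorems. The symbol $\lesssim$ hides constants that depend only on $\ell,\tau,p_*$. We may assume
\[
\Lambda^2\lambda_1\le1/20 .
\]
In Theorem~\ref{thm:lower} this follows from the hypothesis on $\rho$. If it fails, Theorem~\ref{thm:track} is trivial, because none of the methods increases the error.

Let $B$ be $B_{\sI}$ or $B_{\sII}$, according to the strategy, and let $\mu$ be its smallest eigenvalue. The formula for $\pi_{\sI}$ and Corollary~\ref{cor:vol} give
\begin{equation}\label{eq:B}
H\preceq2(1-\lambda_1)^2H\preceq B\preceq\frac{2H}{1-\lambda_1}\preceq3H .
\end{equation}

Take $J=\lceil4\log_2\kappa\rceil$ and $q=3J$ in Proposition~\ref{prop:memory}, so that $2^{-J}\le\lambda_r^2$. Choose $C_0$ so that $\Lambda\ge12L/p_*$. Let $\F_k$ be generated by the draws before time $k$, and put $\bar k=\max(k-\Lambda,0)$ and $I_k=\{\bar k,\dots,k\}$. Call the time $k$ \emph{bad} if
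\begin{itemize}
\item[(i)] at least $J$ draws in $I_k$ share an index with an earlier draw in $I_k$, or
\item[(ii)] $k\ge\Lambda$ and fewer than $3L$ of the draws $\bar k,\dots,k-1$ are iterations.
\end{itemize}
Let $k_*\le\infty$ be the first bad time. The indicator $\chi_k=\mathbf 1_{k\le k_*}$ is $\F_k$-measurable.

\begin{lemma}\label{lem:window}
We have $\mathbb P(k\text{ is bad}\mid\F_{\bar k})\le2\lambda_r^2$. If $\chi_{k+1}=1$, then for all $x$,
\begin{align}
\|P_{M_k}x\|^2&\lesssim\sum_{l=\bar k}^{k-1}\|K_lx\|^2+\lambda_r^2\|x\|^2,\label{eq:PM}\\
\|P_{N_k}x\|^2&\lesssim\sum_{l=\bar k}^{k}\|K_lx\|^2+\lambda_r^2\|x\|^2.\label{eq:PN}
\end{align}
\end{lemma}

\begin{proof}
Both laws are at most $2p_ip_j$, so a draw contains a given index with probability at most $4\lambda_1$. Hence (i) has conditional probability at most $\binom\Lambda J(8\Lambda\lambda_1)^J\le2^{-J}$.

Event (ii) can occur only with resampling. The first index of a draw equals $i$ with probability at least $(1-\lambda_1)p_i\ge p_i/2$. By \eqref{eq:PW}, a draw that contains a violated equation is not null. So by (A2), each draw is an iteration with conditional probability at least $p_*/2$. The count in (ii) therefore dominates a binomial variable of mean at least $6L$. By Chernoff's bound, (ii) has conditional probability at most $e^{-3L/4}\le2^{-J}$.

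Now let $\chi_{k+1}=1$. Any stretch of at most $3L$ iterations ending at a time $k'\le k$ lies in $I_{k'}$. Fewer than $J$ draws in $I_{k'}$ repeat an earlier index, and each of them accounts for at most two first occurrences. So at most $3J=q$ pairs of the stretch share an index with another, and Proposition~\ref{prop:memory} applies.

Apply it to the last iteration before time $k$; if there is none, $M_k=\{0\}$. Every unit vector of $M_k$ is then within $2^{-J}$ of $W=V_{\bar k}+\dots+V_{k-1}$. Thus $\|P_{M_k}x\|\le\|P_Wx\|+2^{-J}\|x\|$, and \eqref{eq:PM} follows from \eqref{eq:PW}. If draw $k$ is an iteration, the same argument gives \eqref{eq:PN}. Otherwise $N_k=M_k$.
\end{proof}

Put $h_k=\|x^{k+1}-x^k\|=\|P_{N_k}e^k\|$ and $\Delta_k=x^{k+1}-\tilde x^{k+1}\in N_k$. By \eqref{eq:K} and Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\begin{gathered}
e^{k+1}=(I-K_k)e^k+\Delta_k,\\
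h_k^2=\|e^k\|^2-\|e^{k+1}\|^2=\|K_ke^k\|^2+\|\Delta_k\|^2 .
\end{gathered}
\end{equation}
The summand in \eqref{eq:gain} is $\E\|\Delta_k\|^2$. Define
\[
D_k=\E[\chi_k\|e^k\|^2],\qquad d_k=D_k-D_{k+1},\qquad S_k=\sum_{l\in I_k}d_l .
\]
Then \eqref{eq:pyth} and \eqref{eq:B} give
\begin{equation}\label{eq:d}
d_k\ge\E[\chi_kh_k^2]\ge\E[\chi_k\|e^k\|_B^2]\ge\mu D_k\ge\lambda_rD_k,\qquad
\sum_kS_k\le(\Lambda+1)\|e^0\|^2 .
\end{equation}
Since $\|e^k\|\le\|e^{\bar k}\|$, Lemma~\ref{lem:window} also gives
\begin{equation}\label{eq:killed}
\E[(\chi_k-\chi_{k+1})\|e^k\|^2]\le2\lambda_r^2D_{\bar k}\le2\lambda_rS_k .
\end{equation}
The next lemma shows that the momentum correction is small compared with the recent progress.

\begin{lemma}\label{lem:delta}
For all $k$, we have $\E[\chi_{k+1}\|\Delta_k\|^2]\lesssim\Lambda\lambda_1S_k$.
\end{lemma}

\begin{proof}
Let $c_k=\|P_{M_k}P_{V_k}\|_F$ and $g=K_ke^k\in V_k$. If $g\ne0$, then $e^k\perp M_k$ and $\ip{g}{e^k}=\|g\|^2$ imply $h_k=\|g\|^2/\|g-P_{M_k}g\|$. By \eqref{eq:pyth}, $\|\Delta_k\|=h_k\|P_{M_k}g\|/\|g\|$. So in all cases $\|\Delta_k\|\le c_kh_k$.

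Next, $h_k\le\|P_{N_k}e^{\bar k}\|+\sum_{l=\bar k}^{k-1}h_l$. When $\chi_{k+1}=1$, \eqref{eq:PN} therefore gives $h_k^2\lesssim Y_k+\|K_ke^{\bar k}\|^2$, where
\[
Y_k=\sum_{l=\bar k}^{k-1}\big(\|K_le^{\bar k}\|^2+\Lambda h_l^2\big)+\lambda_r^2\|e^{\bar k}\|^2 .
\]
The variable $Y_k$ is $\F_k$-measurable. The draws in $I_k$ are independent of $\F_{\bar k}$, so \eqref{eq:d} gives $\E[\chi_kY_k]\lesssim\Lambda S_k$. By \eqref{eq:PW} and \eqref{eq:B},
\[
\E[c_k^2\mid\F_k]\le\tau^{-2}\tr(P_{M_k}B)\le3\ell\tau^{-2}\lambda_1 .
\]
Hence $\E[\chi_{k+1}c_k^2Y_k]\lesssim\Lambda\lambda_1S_k$.

For the other term, apply \eqref{eq:PM} to an orthonormal basis of $V_k$. This yields
\[
\chi_{k+1}c_k^2\lesssim\chi_{\bar k}\Big(\sum_{l=\bar k}^{k-1}\|K_lP_{V_k}\|_F^2+\lambda_r^2\Big).
\]
Conditionally on $\F_{\bar k}$ and on draw $k$, each summand has mean $\tr(BP_{V_k})\le6\lambda_1$. Therefore
\[
\E[\chi_{k+1}c_k^2\|K_ke^{\bar k}\|^2]\lesssim\Lambda\lambda_1\E[\chi_{\bar k}\|K_ke^{\bar k}\|^2]\le\Lambda\lambda_1d_{\bar k}.\qedhere
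\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:track}]
We may assume $\|e^0\|=1$. Summing Lemma~\ref{lem:delta} and \eqref{eq:killed} over $k$ gives
\begin{equation}\label{eq:sums}
\E\sum_{k<k_*}\|\Delta_k\|^2\lesssim\Lambda^2\lambda_1,\qquad
\E[\mathbf 1_{k_*<\infty}\|e^{k_*}\|^2]\lesssim\Lambda\lambda_r .
\end{equation}
By \eqref{eq:pyth}, $\sum_{k\ge k_*}\|\Delta_k\|^2\le\|e^{k_*}\|^2$ when $k_*<\infty$. This proves \eqref{eq:gain}.

\emph{Comparison with IRDR.} Let $f^k=x^k-y^k$ and $s_k=(\|K_kf^k\|^2+\|\Delta_k\|^2)^{1/2}$. Then $f^{k+1}-\Delta_k=(I-K_k)f^k$, so
\[
\|f^{k+1}\|^2=\|f^k\|^2-s_k^2+2\ip{\Delta_k}{f^{k+1}} .
\]
For $l\in I_k$ we have $\|K_lf^{k+1}\|\le\|K_lf^l\|+\|f^{k+1}-f^l\|\le3\sum_{i\in I_k}s_i$. For $k<k_*$, \eqref{eq:PN} thus gives
\[
\|P_{N_k}f^{k+1}\|^2\lesssim\Lambda^2\sum_{i\in I_k}s_i^2+\lambda_r^2\|f^{k+1}\|^2 .
\]
Since $\Delta_k\in N_k$, Young's inequality yields, for a constant $C'$,
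\[
2\ip{\Delta_k}{f^{k+1}}\le C'\Lambda^3\|\Delta_k\|^2+\frac1{\Lambda+1}\sum_{i\in I_k}s_i^2+\lambda_r^2\|f^{k+1}\|^2 .
\]
Each $i$ lies in at most $\Lambda+1$ windows. When we sum over time, the middle terms are therefore absorbed by the terms $-s_k^2$, and
\[
\sup_{k\le k_*}\|f^k\|^2\le C'\Lambda^3\sum_{k<k_*}\|\Delta_k\|^2+\lambda_r^2\sum_{k\ge0}\|f^k\|^2 .
\]
By \eqref{eq:onestep}, \eqref{eq:B}, and \eqref{eq:pyth}, we have $\E\|f^k\|^2\le4(1-\lambda_r)^k$. So the right side has expectation $\lesssim\Lambda^5\lambda_1$. For $k>k_*$, monotonicity of both errors gives $\|f^k\|\le2\|e^{k_*}\|+\|f^{k_*}\|$. Together with \eqref{eq:sums}, this proves \eqref{eq:track}.

\emph{Comparison with plain RDR.} At each time, draw $(i,j)\sim\pi_0$ for plain RDR, and obtain the pair for IRDR and AmRDR as follows. For Strategy I, if $i=j$, replace $j$ by a sample from $p$ conditioned to differ from $i$. For Strategy II, with probability $\ip{u_i}{u_j}^2$ replace the pair by an independent sample from $\pi_{\sII}$. The resulting pairs have laws $\pi_{\sI}$ and $\pi_{\sII}$.

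Let $K_k'$ be the matrix of the original pair. Put $\psi_k(x)=\|K_kx\|^2+\|K_k'x\|^2$ if a replacement occurs at time $k$, and $\psi_k(x)=0$ otherwise. Then $\E\psi_k(x)\le3\lambda_1\|x\|_{B_0}^2$. For Strategy I, this holds because $K_{ii}=0$ and a replacement produces $(i,j)$ with probability at most $2\lambda_1p_ip_j$. For Strategy II, it follows from Lemma~\ref{lem:poincare}, $1-Z\le\lambda_1$, and $B_{\sII}\preceq2B_0$.

Let $g^k$ and $\hat g^k$ be the errors of IRDR and plain RDR. Without a replacement, $\|g^k-\hat g^k\|$ does not increase. With one, $g^k-\hat g^k$ changes by $K_k'\hat g^k-K_kg^k$. By \eqref{eq:PW}, every $K=K_{ij}$ satisfies $|\ip{Kx}{x'}|\le\tau^{-1}\|Kx\|\|Kx'\|$. So the increase of $\|g^k-\hat g^k\|^2$ is $\lesssim\psi_k(g^k)+\psi_k(\hat g^k)$. Using \eqref{eq:onestep} and $B_0\preceq2B$, we obtain
\[
\E\sup_k\|g^k-\hat g^k\|^2\lesssim\lambda_1\sum_k\E\big[\|g^k\|_{B_0}^2+\|\hat g^k\|_{B_0}^2\big]\le3\lambda_1 .
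\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $e^0=w$, a unit eigenvector of $B$ for $\mu$. Put $\omega_k=\ip{e^k}{w}$ and $Q_k=\E[\chi_k\omega_k^2]$. By \eqref{eq:B} and $\lambda_{r-1}\ge4\lambda_r$, the other eigenvalues of $B$ are at least $4(1-\lambda_1)^3\mu\ge3\mu$. Hence \eqref{eq:d} gives
\begin{equation}\label{eq:gap}
d_k\ge3\mu(D_k-Q_k).
\end{equation}

We first derive a recursion for $Q_k$. By \eqref{eq:pyth},
\begin{align*}
\chi_{k+1}\omega_{k+1}^2\ge{}&\chi_k\big(\omega_k^2-2\omega_k\ip{K_ke^k}{w}\big)-(\chi_k-\chi_{k+1})\|e^k\|^2\\
&-2\chi_{k+1}\|e^{\bar k}\|\,\|P_{N_k}w\|\,\|\Delta_k\| .
\end{align*}
By \eqref{eq:K}, $\E K_k=B+\Omega$ with $\Omega$ skew-symmetric. For Strategy II, $\Omega=0$. For Strategy I, $\Omega=H'H-HH'$, where $H'=\sum_i\frac{p_i}{1-p_i}u_iu_i^\top\preceq2H$. In both cases $|\ip{\Omega x}{w}|\le4\lambda_1\|x\|_B\|w\|_B$. Since $|\omega_k|\,\|w\|_B\le\|e^k\|_B$, the first term on the right has mean at least $(1-2\mu)Q_k-8\lambda_1d_k$.

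The second term is bounded by \eqref{eq:killed}. For the third, \eqref{eq:PN} and \eqref{eq:d} give
\[
\E\big[\chi_{k+1}\|e^{\bar k}\|^2\|P_{N_k}w\|^2\big]\lesssim\Lambda\mu D_{\bar k}\le\Lambda S_k .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:delta}, we conclude that
\begin{equation}\label{eq:Q}
Q_{k+1}\ge(1-2\mu)Q_k-\zeta S_k,\qquad\zeta=C'\Lambda\sqrt{\lambda_1},
\end{equation}
for a constant $C'$.

To absorb the delayed terms in $S_k$, put $R_k=\sum_{l=\bar k}^{k-1}(l+\Lambda+1-k)d_l$. Then
\[
0\le R_k\le\Lambda(S_k-d_k),\qquad R_{k+1}-R_k=\Lambda d_k-(S_k-d_k).
\]
Let $\vartheta=12\Lambda\zeta$, $\mu'=\mu/(1-\vartheta)$, and $\Phi_k=Q_k-\vartheta D_k-2\zeta R_k$. For $C$ large, the hypothesis $\rho\ge C\Lambda^4$ ensures $\vartheta\le\frac19$ and $4\mu'\Lambda\le1$. By \eqref{eq:Q} and \eqref{eq:gap},
\begin{align*}
\Phi_{k+1}-\Phi_k&\ge-2\mu Q_k+\big(\vartheta-(2\Lambda+1)\zeta\big)d_k+\zeta(S_k-d_k)\\
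&\ge-2\mu Q_k+\tfrac94\vartheta\mu(D_k-Q_k)+\zeta R_k/\Lambda\\
&\ge-2\mu Q_k+2\vartheta\mu'(D_k-Q_k)+4\mu'\zeta R_k=-2\mu'\Phi_k .
\end{align*}
Since $\Phi_0=1-\vartheta$ and $\Phi_k\le(1-\vartheta)D_k$, it follows that $\E\|e^k\|^2\ge D_k\ge(1-2\mu')^k$. Finally, \eqref{eq:B} gives
\[
2\mu'\le\frac{4\lambda_r}{(1-\lambda_1)(1-\vartheta)}\le\big(4+C\Lambda^2\sqrt{\lambda_1}\big)\lambda_r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plain}]
Let $w$ be a unit eigenvector of $H$ for $\lambda_r$. Under $\pi_0$ we have $\E K_{ij}=B_0$, and $B_0w=\mu_0w$ with $\mu_0=2\lambda_r(1-\lambda_r)$. The other eigenvalues of $B_0$ are at least $\frac32\lambda_{r-1}\ge3\mu_0$. For $i\ne j$ we have $\ip{u_i}{w}^2+\ip{u_j}{w}^2\le\lambda_r/\min_lp_l$. So the first inequality in \eqref{eq:PW} gives $\ip{K_{ij}e}{w}^2\le\eta\|K_{ij}e\|^2$ for all $e$.

Put $\omega=\ip{e}{w}$ and $\Psi(e)=\omega^2+3\eta\|e\|^2$. Then
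\begin{align*}
\Psi(e)-\E\Psi(e-K_{ij}e)&\ge2\mu_0\omega^2+2\eta\|e\|_{B_0}^2\\
&\ge2\mu_0\big(\omega^2+3\eta(\|e\|^2-\omega^2)\big)\ge\frac{2\mu_0}{1+3\eta}\Psi(e).
\end{align*}
Iterate this inequality and use $3\eta\|e\|^2\le\Psi(e)\le(1+3\eta)\|e\|^2$.
\end{proof}

\end{document}
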